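# Risk Ratios of Shrinkage Estimators for Vanishing Signals: Sharp Range and Optimal Constant When the Variance Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X\sim N_p(\theta,\sigma^2I_p)$, $p\ge3$, and $S^2\sim\sigma^2\chi^2_n$ be independent, with $\sigma^2$ unknown, and put $c=\|\theta\|^2/(p\sigma^2)$. Hamdaoui and Mezouar (2017) gave sufficient conditions for the risk ratio of a shrinkage estimator to $X$ to approach $c/(1+c)$, when $n,p\to\infty$ and $c$ has a positive limit. We give a necessary and sufficient condition, and we allow $c$ to vanish. For $c_0\to0$, a risk ratio can be equivalent to $c/(1+c)$ uniformly over $c\ge c_0$ if and only if $\log(1/c_0)=o(\min(n,p))$. For all $n,p,c_0$ we find the smallest worst-case quotient of these two quantities, among all estimators, up to a factor $\exp O(\min(n,p)^{-1/2})$. A preliminary test estimator tuned to $c_0$ attains it to this accuracy. When $n,p\to\infty$ and the optimal quotient has a finite limit, minimaxity costs nothing asymptotically if the limit is below 2, and costs an exponential factor if it is above 2. A related inequality holds for the smaller bound of compound decision theory, with a further remainder that vanishes as $p\to\infty$ for bounded $c$.

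**Keywords:** James-Stein Estimator, Minimaxity, Oracle Inequality, Risk Ratio, Unknown Variance

## Introduction

We observe independent $X\sim N_p(\theta,\sigma^2I_p)$ and $S^2\sim\sigma^2\chi_n^2$, with $p\ge3$ and $n\ge1$. An estimator $\delta$ of $\theta$ has risk $R(\delta,\theta)=E\|\delta-\theta\|^2$, and the maximum likelihood estimator $X$ has risk $p\sigma^2$. We write:

$$\rho(\delta)=\frac{R(\delta,\theta)}{R(X,\theta)},\qquad c=\frac{\|\theta\|^2}{p\sigma^2},\qquad a=\frac{c}{1+c},\qquad m=\min(n,p).$$

James and Stein (1961) showed that $\rho<1$ for:

$$\delta^{JS}=\Big(1-\frac{(p-2)S^2}{(n+2)\|X\|^2}\Big)X.$$

Casella and Hwang (1982) proved, for known variance, that the James-Stein risk ratio approaches $a$ when $p\to\infty$ and $c$ has a positive limit. Benmansour and Hamdaoui (2011) and Hamdaoui and Benmansour (2015) treated unknown variance.

Hamdaoui and Mezouar (2017) considered the class:

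$$\delta=\Big(1-\psi(S^2,\|X\|^2)\frac{S^2}{\|X\|^2}\Big)X.\tag{1.1}$$

Their main theorem gives $\rho(\delta)/a\to1$ when $n,p\to\infty$, $c$ has a positive limit, and $\psi$ satisfies a convergence condition and a moment condition. Benkhaled and Hamdaoui (2022) studied further classes, and Terbeche et al. (2021) studied the balanced loss.

A positive limit for $c$ excludes weak signals, for which shrinkage gains most. To include them, fix $c_0>0$ and define:

$$M(\delta)=\sup_{\theta,\sigma:\ c\ge c_0}\frac{\rho(\delta)}{a},\qquad M^*=\inf_\delta M(\delta),$$

where the infimum is over all estimators. The supremum matters, because the estimator $0$ has $\rho/a\to1$ along any single sequence with $c\to0$. Put:

$$j(y)=\frac{n+p}{2}\log\frac{n+pe^y}{n+p}-\frac{py}{2},$$

$$v(y)=\frac2n+\frac2p\,(2e^{-y}-e^{-2y}),\qquad t(y)=1+\sqrt m\,(1-e^{-y}),$$

and let $y_0\ge0$ be the unique solution of:

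$$j(y_0)+y_0=L,\qquad L=\max\Big(0,\log\frac1{c_0\sqrt m}\Big).\tag{1.2}$$

Our main result is that, with an absolute constant in the error term:

$$\log M^*=y_0-\sqrt{2v(y_0)\log t(y_0)}+O(m^{-1/2}).\tag{1.3}$$

Hence the conclusion $\rho/a\to1$ extends uniformly down to $c_0=e^{-o(m)}$, and no further. By contrast, when $m\to\infty$, the estimator $\delta^{JS}$ and every estimator dominating it need $mc_0\to\infty$.

The closest earlier results concern known variance. Efromovich and Pinsker (1984), Cai (1999) and Cavalier and Tsybakov (2001) studied thresholded block rules. The last two papers give oracle inequalities with exponentially small remainders, and the principle that slight overshrinkage gives such remainders belongs to this literature. Donoho and Johnstone (1994) found the asymptotically optimal oracle constant for a single coordinate. A correction like the second term of (1.3) appears for sparse means in Johnstone (1994). Our estimator is of the type studied by Sclove et al. (1972), and our lower bound is a constrained risk inequality in the spirit of Brown and Low (1996). To our knowledge, formula (1.3), the resulting sharp range for unknown variance, and the transition for minimax estimators are new.

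The next section collects the distributional facts we need. We then characterize the functions $\psi$ that attain the bound, prove (1.3), and treat minimax estimators. Finally we replace $a$ by the smaller bound of Robbins (1951), and we tabulate the optimal constant for $n=p$.

## Preliminaries

The letters $C,\kappa$ denote positive absolute constants that may change from line to line, and $\bar\Phi$ is the standard normal tail. Put $d=m^{-1/2}$ and:

$$Z=\frac{X-\theta}{\sigma},\quad s=\frac{S^2}{n\sigma^2},\quad V=\frac{\|X\|^2}{p\sigma^2(1+c)},\quad F=\frac{n\|X\|^2}{pS^2},\quad Y=\log\frac Vs=\log\frac{F}{1+c}.$$

Since $EV=1$, the formula $dQ_c=V\,dP$ defines a probability, whose expectation we write $\tilde E_c$. In computations at a given parameter we rescale so that $\sigma=1$.

The function $j$ is convex with $j(0)=0$, and $j(-y)$ is obtained from $j(y)$ by exchanging $n$ and $p$. Let $w(y)=(n+p)e^y/(n+pe^y)$. For $y\ge0$ we have $w(y)\ge1$ and:

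$$\frac m4(1-e^{-y})w(y)\le j'(y)=\frac{np(e^y-1)}{2(n+pe^y)}\le\min\Big\{\frac m2(e^y-1),\ \frac n2(1-e^{-y})\Big\}.\tag{2.1}$$

Also $\sqrt m(1-e^{-y-d})\ge\max(t(y)-1,\frac12)\ge t(y)/3$. Hence, for $y'\ge y+d$ and $k\ge1$:

$$d\,j'(y')\ge\frac{t(y)w(y')}{12},\qquad j(y+kd)\ge j(y)+\frac{(k-1)t(y)}{12}.\tag{2.2}$$

Finally, on $[0,\infty)$:

$$v\le4d^2,\qquad -v\le v'\le0,\qquad 1\le t\le 2/d.\tag{2.3}$$

### Lemma 2.1

*For all $c\ge0$ and $y\ge0$:*

(a) $Ee^{p\lambda V/2}\le(1-\lambda)^{-p/2}$ *for all $\lambda<1$, and* $\tilde E_c(1-e^{-Y})^2\le12d^2$.

(b) $P(Y\le-y)\le e^{-j(-y)}$ *and* $Q_c(Y>y+2d)\le12e^{-j(y)}$.

(c) $Q_0(Y>y)\ge\kappa e^{-j(y+d)}$.

(d) *With $x=\log(1+c)$ and an absolute constant $C_1$,* $\sup_u|Q_c(Y>u)-\bar\Phi(u/\sqrt{v(x)})|\le C_1d$.

(e) *The laws of $F$ under $Q_c$ have a monotone likelihood ratio in $c$.*

**Proof:**

(a) Put $b=1-a$. Since $e^z\le1/(1-z)$ for $z<1$:

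$$Ee^{p\lambda V/2}=(1-b\lambda)^{-p/2}\exp\frac{pa\lambda}{2(1-b\lambda)}\le(1-\lambda)^{-p/2}.$$

Integration over $\lambda<0$ shows that the negative moments of $V$ are at most those of $\chi_p^2/p$. Thus:

$$\tilde E_c(1-e^{-Y})^2=E\frac{(V-s)^2}{V}\le\Big(1+\frac2n\Big)\frac{p}{p-2}-1\le12d^2.$$

(b) Differentiating the exact generating function gives, for $0\le\lambda<1$:

$$\frac{E(Ve^{p\lambda V/2})}{Ee^{p\lambda V/2}}=\frac{1-b^2\lambda}{(1-b\lambda)^2}\le\frac1{1-\lambda}.$$

Take $\lambda=1-1/w(y)$. Then:

$$Q_c(Y>y)\le E\big(Ve^{p\lambda(V-e^ys)/2}\big)\le(1-\lambda)^{-p/2-1}\Big(1+\frac{p\lambda e^y}{n}\Big)^{-n/2}=w(y)e^{-j(y)}.$$

We use this at $y+2d$. With $w=w(y+d)$ we have $w(y+2d)\le ew$, and $j(y+2d)\ge j(y)+w/12$ by (2.2). Since $ew\,e^{-w/12}\le12$, the second bound follows. The first is the same Chernoff bound without the factor $V$, with $\lambda=1-1/w(-y)\le0$.

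(c) For $c=0$, the $P$-density of $Y$ is $e^{-j}/\int e^{-j}$. By (2.2) and the symmetry in $n,p$, we have $\int e^{-j}\le Cd$. Moreover $E(V\mid Y)=w(Y)$, because $\|X\|^2+S^2$ is independent of $F$. Integrate over $[y,y+d]$.

(d) The probabilities $Q_c$ and $P$ differ by at most $E|V-1|\le\sqrt2\,d$. Rotate $\theta$ so that its coordinates are equal. Then $V-e^us$ is a sum of $p+n$ independent quadratic polynomials in normal variables, each carrying at most a fraction $1/m$ of the variance. The Berry-Esseen theorem gives:

$$P(Y>u)=\bar\Phi\Big(\frac{e^u-1}{\sqrt{\operatorname{Var}V+2e^{2u}/n}}\Big)+O(d).$$

Here $\operatorname{Var}V+2/n=v(x)$. For $|u|\le1$ the argument is $\omega z$, with $z=u/\sqrt{v(x)}$ and $|\log\omega|\le2|u|\le4d|z|$. Replacing it by $z$ costs at most $Cdz^2e^{-\kappa z^2}\le Cd$. The case $|u|>1$ follows by monotonicity, since $\bar\Phi(1/(2d))\le Cd$.

(e) Let $W=pF/(n+pF)$. By the Poisson representation of the non-central chi-square law, the density of $W$ under $Q_c$ relative to $Q_0$ is proportional to $\sum_k b_k(cW)^k$, with $b_k>0$ free of $c$. The logarithm of this series is convex in $\log c+\log W$, which proves the claim. ∎

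We use the Hunt-Stein theorem (see Kiefer, 1957) in the following form.

### Lemma 2.2

*Let $r:[0,\infty)\to[0,\infty]$ be finite at some point $c_1$. If an estimator satisfies $\rho\le r(c)$ for all $\theta,\sigma$, then so does an estimator of the form $\phi(F)X$.*

**Proof:**

Averaging over orthogonal transformations and using Jensen's inequality gives an estimator $\phi(F,S^2)X$ with the same bounds. Let $\mu$ be the mixture of the $Q_{c_1}$-laws of $(F,S^2)$ with weight $e^{-|\log\sigma|}\,d\log\sigma$. The set of all $\phi$ satisfying the bounds is convex and bounded in $L^2(\mu)$. It is closed by Fatou's lemma, hence weakly compact. The rescalings of $S^2$ are commuting bounded operators that preserve this set. The Markov-Kakutani theorem gives a common fixed point, which by Fubini's theorem is a function of $F$ almost everywhere. ∎

We also note that $M(\delta)\ge1$ for every $\delta$. Indeed, for $\sigma=1$ the region $c\ge c_0$ contains arbitrarily large cubes, on which the minimax risk tends to $p$.

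For the last theorem of the paper, let $f$ be the average of the $N(\theta_i/\sigma,1)$ densities and let $I=I(\theta/\sigma)=\int f'^2/f$. The smallest risk ratio of a rule $(h(X_1),\dots,h(X_p))$, with $h$ allowed to depend on $\theta$ and $\sigma$, is $1-I$ (Robbins, 1951; Brown, 1971). Taking $h(x)=ax$ shows that $1-I\le a$. We recall the second-moment case of the oracle inequality for the general maximum likelihood empirical Bayes estimator $\hat\tau$.

### Theorem 2.3 (Jiang and Zhang, 2009)

*If $X\sim N_p(\vartheta,I_p)$ and $p\ge3$, then for every $\vartheta$:*

$$\Big(\frac{E\|\hat\tau(X)-\vartheta\|^2}{p}\Big)^{1/2}\le\sqrt{1-I(\vartheta)}+C(\log p)^{5/2}\Big(\frac{1+\|\vartheta\|^2/p}{p^2}\Big)^{1/6}.$$

## Main Results

### A Criterion for the Limit of Risk Ratios

Write the estimator (1.1) as $\delta=\phi X$. For $c>0$ define:

$$D(c)=c\,\tilde E_c\Big(\frac\phi a-1\Big)^2=\frac1c\,E\Big[\frac1V\Big(V-\frac{\psi S^2}{p\sigma^2}\Big)^2\Big].$$

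The next result is a version, for fixed $\theta$, of the Bayes risk identity of Efron and Morris (1973).

### Theorem 3.1

*For every estimator (1.1) and every $c>0$, the quantities $\rho(\delta)$ and $D(c)$ are finite together, and then:*

$$\Big|\sqrt{\rho(\delta)/a}-\sqrt{1+D(c)}\Big|\le\frac C{\sqrt p}.\tag{3.1}$$

*In particular, along any sequence with $p\to\infty$ and $c>0$, we have $\rho(\delta)/a\to1$ if and only if $D(c)\to0$.*

**Proof:**

We have $\delta-\theta=(\phi-a)X+(aX-\theta)$, with $E\|(\phi-a)X\|^2=paD$ and $E\|aX-\theta\|^2=pa$. This gives the assertion on finiteness. Put:

$$\xi=\langle X,aX-\theta\rangle=a(\|Z\|^2-p)+(2a-1)\langle\theta,Z\rangle.$$

Then $E\xi^2\le3pc$, so $E(\xi^2/\|X\|^2;V\ge\frac14)\le12a$.

On the complement we use $\xi^2/\|X\|^2\le\|aX-\theta\|^2$. We have $E\|aX-\theta\|^4\le3p^2a^2$, and $P(V<\frac14)\le e^{-\kappa p}$ by Lemma 2.1(a). Schwarz's inequality now gives $E(\xi^2/\|X\|^2)\le Ca$, and therefore:

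$$\Big|\frac\rho a-1-D\Big|=\frac{2|E(\phi-a)\xi|}{pa}\le C\sqrt{D/p}.$$

Dividing by $\sqrt{\rho/a}+\sqrt{1+D}$ gives (3.1). ∎

### Remark 3.2

Theorem 3.1 contains the main theorem of Hamdaoui and Mezouar (2017). We read their hypotheses along the joint limit $n,p\to\infty$: the variable $n\psi/p$ tends to 1 in probability and is bounded in $L^{2+\gamma}$ for some $\gamma>0$. Each fixed moment of $s$, $V$ and $1/V$ is eventually bounded. By Hölder's inequality, $(V-sn\psi/p)^2/V$ is uniformly integrable, and it tends to 0 in probability. As $c$ has a positive limit, $D\to0$.

### The Optimal Constant

The lower bounds all come from one lemma, which shows that accuracy at one signal level forces an error at all very weak signals. Put $A=16(1+2C_1)$.

### Lemma 3.3

*Let $\delta=\phi(F)X$, $y\ge0$ and $c_1=e^{y+Ad}-1$. If $1+D(c_1)\le e^y$, then for $0<c\le d/16$:*

$$D(c)\ge\frac{\kappa d^2}{c}\,e^{-j(y')},\qquad y'=y+\sqrt{2v(y)\log t(y)}+(A+71)d.$$

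**Proof:**

Write $t=t(y)$, $a_1=c_1/(1+c_1)$, $\gamma=(1-e^{-Ad})/4$ and $q=\gamma/a_1$. Since $\gamma\ge\min(Ad,1)/8$ and $a_1\le\min(dt,1)+4\gamma$, we have:

$$q\ge\tfrac1{16}\min(1,A/t).$$

Let $h=\phi/a_1$ and $\mathcal A=\{\phi>\gamma\}=\{h>q\}$. The hypothesis gives:

$$\tilde E_{c_1}\{1-(1-h)^2\}\ge1-\frac{e^y-1}{c_1}=4q.$$

The integrand is at most $2q+1_{\mathcal A}$. Hence $Q_{c_1}(\mathcal A)\ge q$.

Put $u=\sqrt{2v(y)\log t}+70d$. We claim that $Q_{c_1}(Y>u)\le q$. If $t\ge A$, Lemma 2.1(d) and (2.3) bound this probability by $1/t+C_1d\le A/(16t)$. If $t<A$, Lemma 2.1(b) and (2.2) bound it by $12e^{-67/12}<1/16$. This proves the claim.

Thus $\mathcal A$ has at least the $Q_{c_1}$-probability of $\mathcal B=\{\log F>y+Ad+u\}$. Since $c<c_1$, the Neyman-Pearson lemma and Lemma 2.1(e),(c) give:

$$Q_c(\mathcal A)\ge Q_c(\mathcal B)\ge Q_0(\mathcal B)\ge\kappa e^{-j(y')}.$$

On $\mathcal A$ we have $\phi-a\ge\gamma-c\ge d/16$. As $D(c)\ge\tilde E_c(\phi-a)^2/c$, the lemma follows. ∎

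We now define the estimator:

$$\delta_T=\Big(1-\frac1F\Big)1_{\{F>T\}}X,\qquad T=e^{y_0+5d},\tag{3.2}$$

with $y_0$ given by (1.2). It belongs to the class (1.1), with $\psi=(p/n)1_{\{F>T\}}$.

### Theorem 3.4

*For all $n\ge1$, $p\ge3$ and $c_0>0$, with $y_1=y_0-\sqrt{2v(y_0)\log t(y_0)}$:*

$$y_1-\frac C{\sqrt m}\le\log M^*\le\log M(\delta_T)\le y_1+\frac C{\sqrt m}.$$

**Proof:**

Write $t_0=t(y_0)$, $v_0=v(y_0)$ and $z_0=\sqrt{2\log t_0}$. From (2.3) and $y_0\ge d(t_0-1)$:

$$dz_0^2\le C,\qquad 0\le y_0-y_1\le2dz_0\le C,\qquad y_1\ge d(t_0-1-2z_0)\ge-Cd.\tag{3.3}$$

*Upper bound.* By (3.1), it suffices to prove that $1+D(c)\le e^{y_1+Cd}$ for $c\ge c_0$. For $\delta_T$ we have:

$$D(c)=c\,Q_c(F\le T)+\frac1c\,\tilde E_c\{(1-e^{-Y})^2;F>T\}.\tag{3.4}$$

By Lemma 2.1(a), the second term is at most $12d^2/c$. We distinguish three cases.

**Case 1:** $c_0\le c\le d$. Here $F>T$ implies $Y>y_0+4d$. For $k\ge2$ consider the event $y_0+(k+2)d<Y\le y_0+(k+3)d$. On it, $0\le1-e^{-Y}\le d(t_0+k+2)$. By Lemma 2.1(b) and (2.2), its $Q_c$-probability is at most $12e^{-j(y_0)-(k-1)t_0/12}$. The expectation in (3.4) is therefore at most:

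$$12d^2e^{-j(y_0)}\sum_{k\ge2}(t_0+k+2)^2e^{-(k-1)t_0/12}\le Cd^2e^{-j(y_0)}=Cd\,c_0e^{y_0}.$$

Hence $1+D\le1+d+Cde^{y_0}\le e^{y_1+Cd}$, by (3.3).

**Case 2:** $c>d$ and $\log(1+c)\le y_1+9d$. Then $1+D\le1+c+12d\le e^{y_1+Cd}$.

**Case 3:** $c>d$ and $\log(1+c)>y_1+9d$. If $1+c>T$, Markov's inequality gives:

$$(1+c-T)\,Q_c(F\le T)\le T\,\tilde E_c|1-e^{-Y}|\le4dT.$$

The same bound is trivial if $1+c\le T$. With $\pi=Q_c(F>T)$, we obtain:

$$1+D\le T-(T-1)\pi+16dT.\tag{3.5}$$

If $t_0$ is below an absolute constant, then $T\le e^{y_1+Cd}$ and we are done. We may thus assume that $t_0$ is large.

Then $x_*=y_1+9d$ is positive by (3.3). By (2.3), $v(x_*)\ge v_0e^{-9d}$ and $\log T-x_*=\sqrt{v_0}z_0-4d\le\sqrt{v_0}(z_0-2)$. Since $d\le2/t_0$:

$$\frac{\log T-x_*}{\sqrt{v(x_*)}}\le(z_0-2)e^{5d}\le z_0-1.$$

By Lemma 2.1(e), $\pi$ is at least its value at $c=e^{x_*}-1$. Lemma 2.1(d) then gives:

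$$\pi\ge\bar\Phi(z_0-1)-C_1d\ge\frac{\kappa e^{z_0}}{z_0t_0}-\frac{2C_1}{t_0}\ge\frac{6z_0}{t_0}.$$

As $1-1/T\ge dt_0/3$, it follows that $T-(T-1)\pi\le Te^{-2dz_0}\le e^{y_1+5d}$. Also $T\le Ce^{y_1}$ by (3.3). Thus (3.5) gives the required bound.

*Lower bound.* If $c_0>d/16$, then $L\le\log16$ and $y_0\le Cd$ by (2.2), so the bound follows from $M^*\ge1$.

Let $c_0\le d/16$ and $M(\delta)<\infty$. By Lemma 2.2 we may assume $\delta=\phi(F)X$. By (3.1), $1+D(c)\le e^y$ for all $c\ge c_0$, where $y=\log M(\delta)+Cd\ge0$. Lemma 3.3 gives:

$$\kappa d\,e^{L-j(y')}\le D(c_0)\le e^y-1\le d\,t(y)e^y.$$

By (2.2), $j(y'+C'd)\ge j(y')+\log(t(y)/\kappa)$ for an absolute constant $C'$. Hence $j(y'+C'd)+y\ge L$, which implies $y'+C'd\ge y_0$. That is:

$$y+\sqrt{2v(y)\log t(y)}\ge y_0-Cd.\tag{3.6}$$

If $y\ge y_0$ there is nothing left to prove. Otherwise $t(y)\le t_0$, and (3.6) gives $y_0-y\le2dz_0+Cd$. By (2.3), $\sqrt v$ is Lipschitz with constant $d$. Therefore:

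$$\sqrt{2v(y)\log t(y)}\le\sqrt{v_0}\,z_0+dz_0(2dz_0+Cd)\le\sqrt{v_0}\,z_0+Cd.$$

Inserting this in (3.6) gives $y\ge y_1-Cd$. ∎

### Corollary 3.5

*Let $(n,p,c_0)$ vary along any sequence with $c_0\to0$. There are estimators such that:*

$$\sup_{\theta,\sigma:\ c\ge c_0}\Big|\frac{1+c}{c}\cdot\frac{R(\delta,\theta)}{R(X,\theta)}-1\Big|\longrightarrow0$$

*if and only if $\log(1/c_0)=o(\min(n,p))$. In that case $\delta_T$ has this property.*

**Proof:**

If $\log(1/c_0)=o(m)$, then $m\to\infty$, and $y_0\to0$ by (2.1). Theorem 3.4 gives $M(\delta_T)\to1$, and (3.1) gives $\rho(\delta_T)/a\ge1-C/\sqrt p$.

Otherwise, along a subsequence, $L\to\infty$ and $L/m$ stays away from 0. By (2.1), $L\le my_0(e^{y_0}-1)/2+y_0$. Along a further subsequence, either $m\to\infty$ and $y_0$ stays away from 0, or $m$ is bounded and $y_0\to\infty$. Since $\log M^*=y_0+O(\sqrt{\log(2m)/m})$, in neither case does $M^*$ tend to 1. ∎

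### Example 3.6

Solving (1.2) in three regimes gives the following consequences of Theorem 3.4.

- If $L\to\infty$ and $L=o(m)$, then $M^*-1\sim2\sqrt{(1/n+1/p)L}$.

- If $m\to\infty$, $p/(n+p)\to\lambda\in[0,1]$ and $(1/n+1/p)\log(1/c_0)\to\alpha\in(0,\infty)$, then $M^*$ tends to the root $K>1$ of:
$$\frac{\log(1-\lambda+\lambda K)-\lambda\log K}{\lambda(1-\lambda)}=2\alpha.$$
The left side means $K-1-\log K$ for $\lambda=0$ and $\log K+1/K-1$ for $\lambda=1$.

- If $n,p$ are fixed and $c_0\to0$, then $j(y)=ny/2+O(1)$ as $y\to\infty$, so $M^*$ is of exact order $c_0^{-2/(n+2)}$.

### Risk Ratios of Minimax Estimators

An estimator is minimax when $\rho\le1$ everywhere. Put $K_0=e^{y_0}$, so that $M^*/K_0\to1$ as $m\to\infty$.

### Theorem 3.7

(a) *For $0<\eta<1$ there is $m_\eta$ such that $\delta_T$ is minimax whenever $m\ge m_\eta$ and $K_0\le2-\eta$.*

(b) *Every minimax estimator satisfies $\log M(\delta)\ge L-j(\log2)-C\sqrt{m\log(2m)}$. In particular, if $K_0>2$:*

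$$\log M(\delta)\ge\frac m8\log\frac{K_0}{2}-C\sqrt{m\log(2m)}.$$

(c) *If $\rho(\delta)\le\rho(\delta^{JS})$ everywhere and $c_0\le1/(16\sqrt m)$, then:*

$$\sqrt{M(\delta)}\ge\sqrt{1+\frac{\kappa}{mc_0}}-\frac C{\sqrt p}.$$

**Proof:**

(a) For large $m$ we have $T\le2-\eta/2$. If $0<c\le1-\eta/4$, then (3.1), (3.4) and Lemma 2.1(a) give $\sqrt\rho\le\sqrt{c+12d^2}+Cd<1$. The case $c=0$ follows by continuity.

Let $c>1-\eta/4$. For $m\ge12$, the identity of Stein (1981) and Jensen's inequality give:

$$\rho\big((1-1/F)X\big)=1-\Big(1-\frac4p-\frac2n\Big)E\frac p{\|X\|^2}\le1-\frac1{2(1+c)}.$$

The ratio $\rho(\delta_T)$ exceeds this by at most $cP(F\le T)$. The number $u=\log((1+c)/T)$ is bounded below by a positive constant depending on $\eta$. So Lemma 2.1(b) and (2.1), with $n$ and $p$ exchanged, give $P(F\le T)\le e^{-\gamma_\eta mu}$ for some $\gamma_\eta>0$. As $2c(1+c)\le8e^{2u}$, we get $cP(F\le T)\le1/(2(1+c))$ for large $m$.

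(b) We may assume $c_0\le d/16$, since otherwise the first bound follows from $M(\delta)\ge1$. By Lemma 2.2 we may also assume that $\delta=\phi(F)X$, retaining minimaxity without increasing $M(\delta)$.

For $c\ge1$ we have $\rho/a\le2$. By (3.1), Lemma 3.3 applies with $y=\log2+Cd$. Then $y'\le\log2+Cd\sqrt{\log(2m)}$, and (2.1) gives $j(y')\le j(\log2)+C\sqrt{m\log(2m)}$. The first bound follows from:

$$CM(\delta)\ge D(c_0)\ge\kappa d\,e^{L-j(y')}.$$

For the second, use $L\ge j(y_0)$ and $j'\ge m/8$ on $[\log2,\infty)$.

(c) We again reduce to $\delta=\phi(F)X$. We have:

$$\rho(\delta^{JS})=1-\frac n{n+2}\Big(1-\frac2p\Big)^2E\frac p{\|X\|^2}\le a+6d^2(1-a).$$

Thus $\rho(\delta)/a\le1+6d$ for $c\ge d$, and Lemma 3.3 applies with $y=Cd$. Then $y'\le Cd$ and $j(y')\le C$, so $D(c_0)\ge\kappa d^2/c_0$. We conclude by (3.1). ∎

### A Smaller Bound for Risk Ratios

The bound $1-I$ can be far below $a$. For instance, it is zero when all the $\theta_i$ are equal. We now leave the class (1.1) and show that, against this bound also, a factor $K>1$ makes the additive cost of estimating the variance exponentially small in $n$.

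For $K\ge1$, with $\hat\tau$ as in Theorem 2.3, define:

$$b^2=\frac{S^2}{8n\log p},\qquad g=\frac{b\,\hat\tau(X/b)-X}{b^2},\qquad \hat\delta_K=X+\min\Big(\frac{KS^2}{n},\frac p{\|g\|^2}\Big)g.$$

The minimum plays the role of the positive part of Baranchik (1964). Put $H(K)=(\log K+1/K-1)/2$.

### Theorem 3.8

(a) *For all $n\ge1$, $p\ge3$, $K\ge1$, $\theta$ and $\sigma$:*

$$\rho(\hat\delta_K)\le K(1-I)+e^{-nH(K)}+CK(\log p)^4\Big(\frac{1+c}{p^2}\Big)^{1/6}.$$

(b) *The exponent $H(K)$ is optimal, even against the larger bound $a$. There is an absolute constant $C_2$ such that, if $p\ge n$ and an estimator satisfies $\rho\le Ka+\varepsilon$ with $\varepsilon>0$ whenever $c\le C_2K$, then:*

$$\varepsilon\ge K^{-1}\exp\{-nH(K)-C\sqrt{n\log(2n)}\}.$$

**Proof:**

(a) Put $u=\min(Ks,p/\|g\|^2)$ and $\ell=\|Z+ug\|^2/p$, so that $\rho=E\ell$. Expanding the squares gives:

$$\ell=u\frac{\|Z+g\|^2}{p}+(1-u)\Big(1-\frac{u\|g\|^2}{p}\Big)+(1-u)\Big(\frac{\|Z\|^2}{p}-1\Big).\tag{3.7}$$

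In the middle term, the second factor lies in $[0,1]$ and vanishes unless $u=Ks$. This term is therefore at most $1_{\{Ks<1\}}$, and $P(Ks<1)\le e^{-nH(K)}$ by Chernoff's bound. The last term has absolute mean at most $(1+K)\sqrt{2/p}$.

We also have $\ell\le2\|Z\|^2/p+2Ks$. Hence $\rho\le4K$. Since $Ee^{s/4}\le\sqrt2$, it also follows that $E(\ell;b>1)\le CK/p$.

It remains to bound the first term of (3.7) on $\{b\le1\}$. Condition on $S^2$ and write $Z=bZ'+\sqrt{1-b^2}\,Z''$, with $Z',Z''$ independent standard normal vectors. Then $X/b=\vartheta+Z'$, where $\vartheta=(\theta+\sqrt{1-b^2}\,Z'')/b$, and $\hat\tau(X/b)-\vartheta=Z'+bg$. Since $E(Z'\mid Z)=bZ$:

$$E\|Z'+bg\|^2-p=b^2\big(E\|Z+g\|^2-p\big).$$

The density defining $I(\vartheta)$ has mean $x\mapsto bf(bx)$. Convexity of Fisher information therefore gives $EI(\vartheta)\ge b^2I$. Moreover $E(1+\|\vartheta\|^2/p)=(1+c)/b^2$. Put $\zeta=((1+c)/p^2)^{1/6}$. We apply Theorem 2.3 given $\vartheta$, square, and use Jensen's inequality:

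$$E\Big(\frac{\|Z+g\|^2}{p}\,\Big|\,S^2\Big)\le1-I+C(\log p)^{5/2}\zeta\,b^{-7/3}+C(\log p)^5\zeta^2\,b^{-8/3}.$$

Now $u\le Ks$, and $Es^{-1/3}\le C$ for all $n\ge1$. So the first term of (3.7) contributes at most:

$$K(1-I)+CK\{(\log p)^{11/3}\zeta+(\log p)^{19/3}\zeta^2\}.$$

As $\zeta\ge p^{-1/3}$, this proves (a) when $(\log p)^4\zeta\le1$. Otherwise (a) follows from $\rho\le4K$.

(b) Here $m=n$. We may assume $\varepsilon\le d^2/16$, since the claim is trivial otherwise, and by Lemma 2.2 that the estimator is $\phi(F)X$. Then $\rho/a\le K+d$ for $d\le c\le C_2K$. For large enough $C_2$, Lemma 3.3 therefore applies with $y=\log K+Cd$.

At $c=\varepsilon$ we have $\rho/a\le K+2$. Hence:

$$CK\ge D(\varepsilon)\ge\frac{\kappa d^2}{\varepsilon}e^{-j(y')}.$$

Finally (2.1) gives $j(y')\le nH(K)+\frac n2(y'-\log K)\le nH(K)+C\sqrt{n\log(2n)}$. ∎

## Numerical Illustration

For $n=p$ we have $j(y)=p\log\cosh(y/2)$. If $c_0=\omega^p$ with $0<\omega<1$, Theorem 3.4 gives:

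$$\lim_{p\to\infty}M^*=\frac{1+\sqrt{1-\omega^2}}{1-\sqrt{1-\omega^2}}.$$

The transition of Theorem 3.7 occurs at $\omega=\sqrt{8/9}\approx0.943$. The table gives the limit of the smallest value of $M(\delta)$ in three classes. Its entries are computed from the theorems, not simulated.

| $\omega$ | 0.999 | 0.99 | 0.96 | 0.8 | 0.6 |
|---|---|---|---|---|---|
| All estimators | 1.094 | 1.328 | 1.778 | 4 | 9 |
| Minimax estimators | 1.094 | 1.328 | 1.778 | ∞ | ∞ |
| Estimators at least as good as $\delta^{JS}$ | ∞ | ∞ | ∞ | ∞ | ∞ |

## Conclusion

As $p\to\infty$, an estimator (1.1) attains the bound $c/(1+c)$ exactly when $D(c)\to0$. The bound can be attained uniformly over $c\ge c_0$, with $c_0\to0$, exactly when $\log(1/c_0)=o(\min(n,p))$. Formula (1.3) gives the unavoidable factor both inside and outside this range. Minimax estimators attain it asymptotically when its limit is below 2, and cannot when its limit is above 2.

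Some questions remain open. For bounded $\min(n,p)$, formula (1.3) gives $M^*$ only up to a constant factor. We have not determined the behavior of minimax estimators when $K_0\to2$. We also do not claim that the last remainder in Theorem 3.8(a) is optimal.
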